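# The statistical cost of context length in learning softmax attention

Claude

*Autonomous unpublished manuscript*

**Abstract.** An attention layer averages the values of a context with weights given by unknown pairwise scores. A longer context supplies more labeled positions, but each label says less about any single token. We determine how this trade-off governs the minimax risk of learning the layer from noisy outputs when the tokens are independent. Let position $i$ attend to $N_i$ tokens, and put $n_k=\sum_iN_i^{-k}$. For every mask of bounded norm, an $H$-head layer over a finite vocabulary has squared reconstruction risk of order $1/n_{2H}$ once all $N_i\ge 2H$. Bidirectional contexts of length $N$ therefore require $\Theta(N^{2H-1}/\varepsilon^2)$ sequences for accuracy $\varepsilon$, while causal contexts require $\Theta(1/\varepsilon^2)$. For one head with $s$-Hölder scores and values on $[0,1]^d$, the minimax rate is $n_1^{-s/(s+d)}+n_2^{-2s/(2s+d)}$. For the attention-style model of Zucker, Wang, Lu and Seroussi with independent tokens, we close the gaps in $N$ and in the logarithmic factors between the known bounds. The proofs rest on higher-order coercivity inequalities.

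## 1 Introduction

Attention (Vaswani et al., 2017) is the basic mechanism by which models of text, images and graphs let tokens interact. The interaction is never observed pair by pair, because each output is a normalized average over a whole context. As contexts grow, these averages concentrate, and very different layers can produce almost the same outputs. We ask how much data is then needed to recover the layer.

Norm-based generalization bounds for attention depend weakly or not at all on the context length (Edelman et al., 2022; Trauger and Tewari, 2024). They concern prediction on contexts distributed like the training contexts. Chen and Li (2024) give an algorithm that learns nondegenerate multi-head layers from noiseless random examples. Recovery from chosen queries is studied by Bhattamishra et al. (2026) and Kim and Kim (2026). Brunner et al. (2020) observed that the attention weights on one long input are not determined by its output.

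The closest work concerns unnormalized averages of pairwise interactions. Lu, Maggioni and Tang (2021) obtain rates under a coercivity condition. Wang, Seroussi and Lu (2023) prove the minimax rate for a fixed number of particles and ask how it changes as that number grows. Zucker, Wang, Lu and Seroussi (2026) treat the attention-style kernel $\phi(x^\top Ay)$, with $\phi$ of smoothness $\beta$, from $M$ sequences of about $N$ tokens. Their upper and lower bounds are of order
$$N\,M^{-2\beta/(2\beta+1)}\,\mathrm{polylog}\,M\qquad\text{and}\qquad (NM)^{-2\beta/(2\beta+1)},$$
and they leave the removal of the logarithms open. See also the multi-head sequel of Zucker, Lu and Seroussi (2026). The two displayed bounds do not decide whether a longer context helps or hurts, and their model has no softmax denominator.

We work with the normalized layer. Let $P$ be a known distribution on a token space $\mathcal X$, and write $\mu(f)=\int f\,d\mu$. An $H$-head layer maps a query $x$ and a probability measure $\mu$ on $\mathcal X$, the context, to
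$$F(x,\mu)=\sum_{h=1}^H\frac{\mu\big(a_h(x,\cdot)\,v_h(x,\cdot)\big)}{\mu\big(a_h(x,\cdot)\big)}\in\mathbb R^p. \tag{1.1}$$
Here $a_h=e^{g_h}$ is the exponentiated score and $v_h$ is the value. A score matters only up to a function of the query, so we normalize it. Throughout we assume
$$\int a_h(x,y)\,P(dy)=1,\qquad B^{-1}\le a_h\le B,\qquad |v_h|\le B. \tag{1.2}$$
Standard attention has $v_h=v_h(y)$. The unnormalized model is the case $H=1$, $a\equiv1$.

The tokens $X_1,\dots,X_n$ are i.i.d. with law $P$. A *mask* assigns to each labeled position $i\in I\subset[n]$ a nonempty set $\mathcal N_i\subset[n]\setminus\{i\}$ of size $N_i$. We observe the tokens and
$$Y_i=F(X_i,\mu_i)+\xi_i,\qquad \mu_i=\frac1{N_i}\sum_{j\in\mathcal N_i}\delta_{X_j},\qquad i\in I, \tag{1.3}$$
where the $\xi_i$ are independent standard Gaussian vectors, independent of the tokens. Several independent sequences form one block-diagonal mask. Define
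$$W_{ij}=\frac{\mathbf 1\{j\in\mathcal N_i\}}{N_i},\qquad \kappa=\max(1,\|W\|_{\rm op}),\qquad n_k=\sum_{i\in I}N_i^{-k}.$$
Bidirectional, causal and sliding-window masks all have $\kappa\le2$. Our question is:

> **(Q)** How does the minimax risk of learning (1.1) depend on the context lengths, the mask and the number of heads?

### 1.1 Contribution and main results

The data determine the $k$-th derivative of $\mu\mapsto F(x,\mu)$ at $\mu=P$ with effective sample size $n_k$. A coercivity inequality tells us how many derivatives are needed. This gives three results, each with a matching lower bound.

1. **Several heads (Theorem 4).** Over a finite vocabulary, the risk of reconstructing $F$ on all contexts is of order $\min(1,1/n_{2H})$ when all $N_i\ge2H$. Contexts of a common length below $2H$ never suffice.
2. **One nonparametric head (Theorem 5).** With Hölder scores and values, the rate is $n_1^{-s/(s+d)}+n_2^{-2s/(2s+d)}$. The second term is the price of separating the score from the value. It disappears when the values are known.
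3. **The attention-style model (Corollary 7).** The rate is $M^{-2\beta/(2\beta+1)}$, uniformly in $N$ and without logarithms.

The last result follows from a bound for general classes whose constants do not depend on the vocabulary or the dimension (Theorem 6).

Several ingredients have precedents. Bounding a norm by a diagonal term plus a nonnegative cross term, as in Proposition 3, is the form of the coercivity argument of Lu, Maggioni and Tang (2021). The rational dependence of a multi-head layer on token counts is used by Kim and Kim (2026) and Hsu and Xu (2026). Matching moments for a lower bound is standard for finite mixtures (Heinrich and Kahn, 2018). Our statistics are weighted versions of the degenerate U-statistics of Hoeffding (1948).

### 1.2 Discussion and future work

We assume independent tokens with a known law, and a query does not attend to itself. Zucker et al. also exclude the query, but allow conditionally independent tokens and more general noise. Corollary 7 closes their gap only in the independent case.

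The rates are worst-case over layers, and a particular layer may be easier to learn. We do not optimize the dependence of constants on $H$, $B$ or the vocabulary. The estimators end with a minimum-distance fit, which we do not claim is computationally efficient. Dependent tokens and deeper networks remain open.

### 1.3 Notation

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the $L^2$ norm under the relevant power of $P$. The parameters of a layer are $\theta=(a_h,v_h)_{h\le H}$. For two layers $\theta,\theta'$, the prefix $\Delta$ denotes the unprimed quantity minus the primed one, and
$$\|\theta-\theta'\|=\sum_h(\|\Delta a_h\|+\|\Delta v_h\|).$$
We put $N_{\min}=\min_iN_i$ and $\chi(\mu)=\|d\mu/dP-1\|$. The $C^s$ norm controls the derivatives up to order $\lceil s\rceil-1$ and the Hölder seminorm of exponent $s-\lceil s\rceil+1$ of the highest ones. Constants $c,C$ may change from line to line and never depend on the mask.

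### 1.4 Outline and organization

Section 2 states the estimation and coercivity inequalities and derives the upper bounds. Section 3 constructs the statistics, and Section 4 evaluates the rates for the usual masks. Section 5 proves coercivity. Section 6 contains the variance analysis and the lower bounds.

## 2 Learning theory

### 2.1 Kernels adapted to the token distribution

For each head set
$$m_h(x)=\int a_hv_h\,P(dy),\qquad \psi_h=a_h(v_h-m_h),\qquad b_h=a_h-1.$$
Both $\psi_h$ and $b_h$ are bounded and centered in $y$. Suppressing $x$, head $h$ equals $m_h+\mu(\psi_h)/(1+\mu(b_h))$, and its denominator is at least $1/B$. Define $\Psi_0=\sum_hm_h$ and, for $k\ge1$,
$$\Psi_k(x;y_1,\dots,y_k)=(-1)^{k-1}\sum_h\sum_{\pi\in S_k}\psi_h(x,y_{\pi(1)})\prod_{l=2}^kb_h(x,y_{\pi(l)}).$$
This kernel is symmetric in $y_1,\dots,y_k$ and centered in each of them. It belongs to $\mathbb L_k=L^2(P^{\otimes(k+1)};\mathbb R^p)$. A finite geometric expansion gives, for every $k\ge0$,
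$$F(x,\mu)=\sum_{l=0}^k\frac{\mu^{\otimes l}(\Psi_l)}{l!}+\rho_k(x,\mu),\qquad \rho_k=\sum_h\frac{\mu(\psi_h)\,(-\mu(b_h))^k}{1+\mu(b_h)}. \tag{2.1}$$
We also put $\rho_{-1}=F$.

**Proposition 1.** *Let $k\ge0$ and $N_{\min}\ge2k$. There are statistics $T_k(t)$, $t\in\mathbb L_k$, and for each layer an element $R_k\in\mathbb L_k$, with the following properties. Here $\Theta_k=\Psi_k+R_k$ and $C=C(k,H,B)$.*

*(a) $\mathbb E|T_k(t)-\langle\Theta_k,t\rangle|^2\le C\kappa^2\|t\|^2/n_k$.*

*(b) If two layers satisfy $\|\Delta\rho_k(X_i,\mu_i)\|\le\Lambda N_i^{-(k+1)/2}$ for all $i$, then $\|\Delta R_k\|\le C\Lambda N_{\min}^{-1/2}$.*

*(c) For any two layers,*
$$\|R_k\|\le CN_{\min}^{-1/2},\qquad \|\Delta R_k\|\le CN_{\min}^{-1/2}\|\theta-\theta'\|,\qquad \|\Delta\Psi_k\|\le C\|\theta-\theta'\|.$$

The proof is in Section 6.2. Let $\mathcal S\subset\mathbb L_k$ be finite-dimensional, with orthogonal projection $\Pi$ and orthonormal basis $(e)$. By (a), the estimator $\widehat\Theta_k=\sum_eT_k(e)e$ satisfies
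$$\mathbb E\|\widehat\Theta_k-\Pi\Theta_k\|^2\le C\kappa^2\dim(\mathcal S)/n_k. \tag{2.2}$$

### 2.2 Learnability: coercivity of higher order

The kernels up to order $2H$ control an $H$-head layer, with no separation assumption on the heads.

**Proposition 2.** *For any two $H$-head layers, any $x$, any $\mu$ with $\chi=\chi(\mu)<\infty$, and $-1\le k\le2H$,*
$$|\Delta\rho_k(x,\mu)|\le C(H,B)\,\chi^{k+1}(1+\chi)^{4H}\sum_{l=0}^{2H}\|\Delta\Psi_l(x;\cdot)\|.$$

For one head we can also recover the parameters, provided that
$$|v-m|\ge1/B\quad\text{everywhere}. \tag{2.3}$$
This excludes tokens whose value equals the mean output, since reweighting such a token has no first-order effect.

Let $\mathcal H^s$ be the following class of single heads. The token space is $[0,1]^d$, $P$ is uniform, and $v=v(y)$ takes values in $\mathbb R^p$ with $p\ge2$. Conditions (1.2) and (2.3) hold, and $\|a\|_{C^s},\|v\|_{C^s}\le B$.

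For reciprocals of integers $h_0,h_1,h_2$, define subspaces $\mathcal S_k\subset\mathbb L_k$ with projections $\Pi_k$:

- $\mathcal S_0$ and $\mathcal S_1$ consist of the piecewise polynomials of degree less than $s$ on the grid of mesh $h_1$.
- $\mathcal S_2$ consists of the functions of $(x,y,y')$ that are piecewise constant in $(x,y')$ at mesh $h_0$, and piecewise polynomial of degree less than $s$ in $y$ at mesh $h_2$.

**Proposition 3.** *(a) On any token space, two single heads that satisfy (2.3) and have the same values obey*
$$\|\Delta a\|\le C(B)\,(\|\Delta\Psi_0\|+\|\Delta\Psi_1\|).$$
*(b) There are $h_0$ and $C$, depending only on $s,d,p,B$, such that any two heads in $\mathcal H^s$ obey*
$$\|\theta-\theta'\|\le C\Big(\sum_{k=0}^2\|\Pi_k\Delta\Psi_k\|+h_1^s+h_2^s\Big).$$

In (b), the second-order kernel has to be resolved finely in only $d$ of its $3d$ variables. Both propositions are proved in Section 5.

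### 2.3 Rates of convergence

We prove the upper bounds here and the lower bounds in Section 6.3.

**Theorem 4.** *Let $\mathcal X$ be finite with at least two elements, let $P$ have full support, and let $B\ge2$. Put*
$$\mathcal R_H=\inf_{\widehat F}\sup_F\ \mathbb E\sup_{x,\mu}|\widehat F(x,\mu)-F(x,\mu)|^2,$$
*where $F$ ranges over the $H$-head layers satisfying (1.2). If $N_{\min}\ge2H$, then*
$$c\min\Big(1,\frac1{n_{2H}}\Big)\le\mathcal R_H\le C\min\Big(1,\frac{\kappa^2}{n_{2H}}\Big).$$
*If all $N_i$ equal one number smaller than $2H$, then $\mathcal R_H\ge c$ for any amount of data. The constants depend only on $H,B,p,P$. The lower bounds already hold for values $v_h=v_h(y)$.*

With one-hot tokens every score is bilinear and every value $v_h(y)$ is linear. The theorem therefore applies to the standard parametrization.

*Proof of the upper bound.* Since $|F|\le HB$, it suffices to prove the bound $C\kappa^2/n_{2H}$. Let $N_0\ge4H$ be a large constant. Either the positions with $N_i\ge N_0$ or those with $N_i<N_0$ carry at least half of $n_{2H}$. Discard the other labels, which does not increase $\kappa$.

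*Long contexts.* On a finite vocabulary $\chi$ is bounded, and $\mathbb E\chi(\mu_i)^{2k+2}\le CN_i^{-(k+1)}$ by (6.1). Proposition 2 thus verifies the hypothesis of Proposition 1(b), for $0\le k\le 2H$, with $\Lambda=C\sum_{l\le2H}\|\Delta\Psi_l\|$. For $N_0$ large enough,
$$\sum_{k=0}^{2H}\|\Delta\Theta_k\|\ge\frac12\sum_{k=0}^{2H}\|\Delta\Psi_k\|\ge c\sup_{x,\mu}|\Delta F(x,\mu)|,$$
where the last step is Proposition 2 with $k=-1$. Apply (2.2) with $\mathcal S=\mathbb L_k$, and let $\widehat\theta$ minimize $\sum_k\|\widehat\Theta_k-\Theta_k(\theta')\|$ over the compact parameter set. Then
$$\sum_k\|\Theta_k(\widehat\theta)-\Theta_k(\theta)\|\le2\sum_k\|\widehat\Theta_k-\Theta_k(\theta)\|.$$
The bound follows because $n_k\ge n_{2H}$.

*Short contexts.* Some length $N\in[2H,N_0)$ is shared by a set $I'$ of at least $cn_{2H}$ positions. For a token $x$ and an empirical measure $\mu$ of $N$ tokens, consider
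$$|I'|^{-1}\sum_{i\in I'}Y_i\,\mathbf 1\{X_i=x,\ \mu_i=\mu\}.$$
Its mean is $F(x,\mu)$ times a known probability that is bounded below. Changing $X_j$ affects at most $\mathbf 1\{j\in I'\}+N(W^\top\mathbf 1_{I'})_j$ summands. The Efron–Stein inequality (6.2), together with the independence of the noise, bounds the variance by $C\kappa^2/|I'|$. Hence we can estimate $F$ at these finitely many pairs $(x,\mu)$ with that mean squared error. Fit a layer to the estimates by minimum distance.

For two layers, $\Delta F(x,\mu)\prod_h\mu(a_h)\mu(a_h')$ is a polynomial of degree at most $2H$ in $\mu$, and the product lies in $[B^{-2H},B^{2H}]$. A polynomial of degree at most $N$ on a simplex is determined by its values at the points with coordinates in $N^{-1}\mathbb Z$ (Ciarlet, 1978, Section 2.2). By equivalence of norms, $\sup_\mu|\Delta F(x,\mu)|$ is at most a constant times the maximum over these points. ∎

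**Theorem 5.** *Let $s>0$ and $B\ge B_0(s,d)$. There are $N_0,c,C$, depending only on $s,d,p,B$, such that for every mask with $N_{\min}\ge N_0$,*
$$c\,r\le\inf_{\widehat\theta}\sup_{\theta\in\mathcal H^s}\mathbb E\|\widehat\theta-\theta\|^2\le C\kappa^2r,\qquad r=\min\Big(1,\ n_1^{-\frac s{s+d}}+n_2^{-\frac{2s}{2s+d}}\Big).$$
*If $v$ is revealed to the estimator, the same holds with the term in $n_2$ deleted.*

*Proof of the upper bound.* Use the spaces $\mathcal S_k$ in (2.2). Let $\widehat\theta$ minimize $\sum_{k\le2}\|\widehat\Theta_k-\Pi_k\Theta_k(\theta')\|$ over the compact class $\mathcal H^s$, and let $E$ be the value of this criterion at the true $\theta$. Propositions 3(b) and 1(c) give
$$\|\widehat\theta-\theta\|\le C\big(E+h_1^s+h_2^s+N_0^{-1/2}\|\widehat\theta-\theta\|\big).$$
For large $N_0$ the last term is absorbed. Since $n_0\ge n_1$,
$$\mathbb E\|\widehat\theta-\theta\|^2\le C\kappa^2\Big(h_1^{2s}+\frac{h_1^{-2d}}{n_1}+h_2^{2s}+\frac{h_2^{-d}}{n_2}\Big).$$
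If $r<1$, take $h_1\asymp n_1^{-1/(2s+2d)}$ and $h_2\asymp n_2^{-1/(2s+d)}$. If $r=1$, use boundedness of the class.

When $v$ is known, minimize over the heads with that value function and omit $k=2$. Then use Proposition 3(a) and the approximation bound (5.2). ∎

The next theorem covers structured classes on any token space.

**Theorem 6.** *Suppose the data are $M$ sequences of $N+1$ tokens, each token attending to the others in its sequence. Let $\theta$ lie in a class satisfying (1.2) that contains an $\varepsilon$-net of size at most $L$ for $\|\theta-\theta'\|$, where $L\ge2$. There are estimators with the following guarantees, where $C$ and $N_0$ depend only on $H$ and $B$.*

*(a) If $H=1$, $a\equiv1$ and $N\ge2$, then $\mathbb E\|\widehat v-v\|^2\le C(\varepsilon^2+M^{-1}\log L)$.*

*(b) If $H=1$, all heads in the class share their values and satisfy (2.3), and $N\ge N_0$, then the same bound holds for $\mathbb E\|\widehat a-a\|^2$.*

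*(c) For any $H$ and $N\ge4H$,*
$$\mathbb E\int\sup_{\chi(\mu)\le1}|\widehat F(x,\mu)-F(x,\mu)|^2P(dx)\le C\Big(\varepsilon^2+\frac{N^{2H-1}\log L}M+\frac1N\Big).$$

*Proof.* We use median-of-means selection (see Lugosi and Mendelson, 2019). Let $k_*=1$ in (a) and (b), and $k_*=2H$ in (c). Put $G=\lceil2\log_2L\rceil+3$. If $G>M$, the bounds follow from boundedness.

Otherwise form $G$ disjoint groups of $\lfloor M/G\rfloor$ sequences, and apply the same construction from Proposition 1 to each. Write $\Theta=(\Theta_0,\dots,\Theta_{k_*})$. For a unit vector $t=(t_0,\dots,t_{k_*})$, each group estimates $\langle\Theta,t\rangle$ by $\sum_kT_k(t_k)$. The mean squared error is at most $\sigma^2=CGN^{k_*-1}/M$.

Let $\widehat T(t)$ be the median of these independent estimates. By Chebyshev's inequality and a union bound over sets of groups, its error exceeds $\lambda\sigma$ with probability at most $(2/\lambda)^G$.

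Let $\mathcal T$ consist of the normalized nonzero differences $\Theta(\theta')-\Theta(\theta'')$ of net points, and let $E$ be the largest error over $\mathcal T$. Then
$$\mathbb P(E>\lambda\sigma)\le L^2(2/\lambda)^G\le(4/\lambda)^G,$$
so $\mathbb EE^2\le C\sigma^2$. Choose the net point $\widehat\theta$ that minimizes $\max_{t\in\mathcal T}|\widehat T(t)-\langle\Theta(\theta'),t\rangle|$. At the net point $\theta_*$ nearest to $\theta$, this criterion is at most $E+C\varepsilon$ by Proposition 1(c). Testing in the direction of $\Theta(\widehat\theta)-\Theta(\theta_*)$ gives
$$\|\Theta(\widehat\theta)-\Theta(\theta)\|\le2E+C\varepsilon.$$

In (a), $\rho_1=0$ and $\rho_0(X_i,\mu_i)$ is centered given $X_i$. Hence $R_0=R_1=0$ by (3.3), and $v=\Theta_0+\Theta_1$. In (b), use Proposition 3(a) and absorb $\Delta R_0,\Delta R_1$ by Proposition 1(c). In (c), use $\|R_k\|\le CN^{-1/2}$ and Proposition 2 with $k=-1$. ∎

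**Corollary 7.** *In the setting of Theorem 6(a), let $\mathcal X$ lie in the unit ball of $\mathbb R^d$ and let $M\ge2$. Consider the kernels $v(x,y)=\phi(x^\top Ay)$ with $\|\phi\|_{C^\beta[-1,1]}\le B$, $\|A\|_{\rm op}\le1$ and $\operatorname{rank}A\le r$. The minimax risk for $\|\widehat v-v\|^2$ is at most*
$$C(\beta,B)\Big(M^{-\frac{2\beta}{2\beta+1}}+\frac{rd\log M}M\Big).$$
*If $P$ is uniform on $[0,1]^d/\sqrt d$, $d\ge4$ and $r\ge2$, the risk is at least $c(\beta,B,d)M^{-2\beta/(2\beta+1)}$. Both bounds hold for every $N\ge2$.*

The bounds match when $rd\log M\le M^{1/(2\beta+1)}$.

*Proof of the upper bound.* The functions $\phi$ have sup-norm entropy at most $C\varepsilon^{-1/\beta}$ (Kolmogorov and Tikhomirov, 1959). Write $A=UV^\top$ with $d\times r$ factors of operator norm at most one. A volume argument covers these matrices to accuracy $\varepsilon^{1/\min(\beta,1)}$ with entropy $Crd\log(C/\varepsilon)$. Apply Theorem 6(a) with $\varepsilon\asymp M^{-\beta/(2\beta+1)}$. ∎

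## 3 Algorithm

We now construct the statistics of Proposition 1. Fix $k\ge1$.

**Separating queries from keys.** For $K\subset[n]$, put
$$K_i=\mathcal N_i\cap K,\qquad J=\{i\in I\setminus K:\ |K_i|\ge N_i/2\},\qquad n'_l=\sum_{i\in J}N_i^{-l}.$$
For a uniformly random $K$, each $i\in I$ lies in $J$ with probability at least $1/4$, because $i\notin\mathcal N_i$. We may therefore fix $K$ with $n'_k\ge n_k/4$.

**Correlating with degenerate kernels.** Replace $t\in\mathbb L_k$ by its orthogonal projection onto the kernels that are symmetric in $y_1,\dots,y_k$ and centered in each. This preserves $\langle\Psi_k,t\rangle$ and does not increase $\|t\|$. Define
$$q_i(x)=\binom{|K_i|}k^{-1}\sum_{S\subset K_i,\ |S|=k}t(x;X_S),\qquad \bar q(x)=\frac1{|J|}\sum_{l\in J}q_l(x),$$
and
$$T_k(t)=\frac1{n'_k}\sum_{i\in J}Y_i\cdot\big(q_i(X_i)-\bar q(X_i)\big). \tag{3.1}$$
For $k=0$ we take $J=I$, $q_i=t$ and $\bar q=0$.

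Subtracting $\bar q$ removes the coherent contribution of $\Psi_0(X_i)$. Without this step, that contribution would add up across overlapping contexts and dominate the noise.

The summands of $q_i$ are orthogonal, so
$$\|q_i(X_i)\|\le CN_i^{-k/2}\|t\|. \tag{3.2}$$
We define $R_k\in\mathbb L_k$ as the representer of the bounded functional
$$\langle R_k,t\rangle=\frac1{n'_k}\sum_{i\in J}\mathbb E\big[\rho_k(X_i,\mu_i)\cdot q_i(X_i)\big]. \tag{3.3}$$

## 4 Examples

Take $M$ sequences of $N+1$ tokens. For bidirectional and sliding-window masks, all row and column sums of $W$ are at most one, so $\kappa=1$. In the window case we label the positions that have a full window. For the causal mask, Hardy's inequality gives $\kappa\le2$.

The table gives orders of magnitude, with risks capped at a constant. The lengths $N$ and $w$ are assumed to exceed a fixed constant.

| Mask | $n_k$ | $H$ heads (Theorem 4) | Hölder head (Theorem 5) |
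|---|---|---|---|
| Bidirectional | $MN^{1-k}$ | $N^{2H-1}/M$ | $M^{-\frac s{s+d}}+(N/M)^{\frac{2s}{2s+d}}$ |
| Causal | $M\log N$ for $k=1$; $M$ for $k\ge2$ | $1/M$ | $(M\log N)^{-\frac s{s+d}}+M^{-\frac{2s}{2s+d}}$ |
| Window $w\le N/2$ | $MNw^{-k}$ | $w^{2H}/(MN)$ | $(\frac w{MN})^{\frac s{s+d}}+(\frac{w^2}{MN})^{\frac{2s}{2s+d}}$ |

For the causal upper bounds we discard a bounded number of initial labels in each sequence. This changes each $n_k$ by a bounded factor. The lower bounds of Section 6.3 need no condition on $N_{\min}$.

For one bidirectional Hölder head, the context length does not affect the rate until $N\asymp M^{d/(2s+2d)}$. Beyond that point it hurts, and uniform consistency is impossible when $N\gtrsim M$. With known values, a single causal sequence gives consistency as $N\to\infty$, at rate $(\log N)^{-s/(s+d)}$. A single bidirectional sequence does not.

## 5 Discussions on the coercivity inequalities

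### 5.1 One head

*Proof of Proposition 3.* Here $\Psi_0=m$ and $\Psi_1=\psi$. Put $z=v-m$ and $\eta=\|\Delta m\|+\|\Delta\psi\|$. From $\psi=az$ we get
$$\Delta\psi=z\,\Delta a+a'(\Delta v-\Delta m).$$
Take the inner product with $z$ and use (2.3). Separately, solve the same identity for $\Delta v$. With $\gamma=-a'z/|z|^2$, this gives
$$\Delta a=\gamma\cdot\Delta v+e,\quad \|e\|\le C\eta,\qquad\text{and}\qquad \|\Delta v\|\le C(\|\Delta a\|+\eta). \tag{5.1}$$
Part (a) follows by setting $\Delta v=0$.

For (b), the functions $m$ and $\psi$ have bounded $C^s$ norms. Taylor approximation on each cell gives
$$\eta\le\|\Pi_0\Delta\Psi_0\|+\|\Pi_1\Delta\Psi_1\|+Ch_1^s. \tag{5.2}$$
Let $t(x,y,y')=\Delta a(x,y)\psi(x,y')$, and let $t^\top$ be $t$ with $y$ and $y'$ exchanged. The formula for $\Psi_2$ shows that $\|\Delta\Psi_2+t+t^\top\|\le C\eta$. The cross term is nonnegative:
$$\langle t^\top,t\rangle=\int\Big|\int\Delta a(x,y)\psi(x,y)\,dy\Big|^2dx\ge0.$$
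Therefore
$$\|t\|^2\le\langle t+t^\top,t\rangle\le\|t\|\big(\|\Pi_2(t+t^\top)\|+2\|t-\Pi_2t\|\big).$$
Since $|\psi|\ge B^{-2}$, it follows that
$$B^{-2}\|\Delta a\|\le\|\Pi_2\Delta\Psi_2\|+C\eta+2\|t-\Pi_2t\|. \tag{5.3}$$

The projection $\Pi_2$ is the product of two commuting projections: cell averaging in $(x,y')$ and polynomial projection in $y$. The second has error at most $Ch_2^s$ on $t$. For the first, (5.1) gives
$$t=(\gamma(x,y)\cdot\Delta v(y))\,\psi(x,y')+e(x,y)\,\psi(x,y'),$$
and $\gamma,\psi$ are Hölder of exponent $\min(s,1)$. Thus
$$\|t-\Pi_2t\|\le C\big(h_0^{\min(s,1)}\|\Delta v\|+\eta+h_2^s\big).$$
Insert this in (5.3) and bound $\|\Delta v\|$ by (5.1). For a small constant $h_0$, the resulting multiple of $\|\Delta a\|$ is absorbed. Now (5.1) and (5.2) give (b). ∎

### 5.2 Several heads

*Proof of Proposition 2.* Fix $x$ and $\mu$. Put $\alpha_h=\mu(\psi_h)$ and $\beta_h=\mu(b_h)$, and define
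$$r(z)=\sum_h\Big(m_h+\frac{z\alpha_h}{1+z\beta_h}\Big)-\sum_h\Big(m'_h+\frac{z\alpha'_h}{1+z\beta'_h}\Big),$$
$$D(z)=\prod_h(1+z\beta_h)(1+z\beta'_h)=\sum_{j=0}^{2H}D_jz^j.$$
Then $r(1)=\Delta F(x,\mu)$ and $D(1)\ge B^{-2H}$. The Taylor coefficients of $r$ at zero are $c_l=\mu^{\otimes l}(\Delta\Psi_l)/l!$. Because the kernels are centered, we may replace $\mu$ by $\mu-P$ in $c_l$ and in $\beta_h$. Cauchy–Schwarz then gives
$$|c_l|\le\chi^l\|\Delta\Psi_l(x;\cdot)\|,\qquad |D_j|\le C\chi^j.$$

The product $rD$ is a polynomial of degree at most $2H$, so it equals $\sum_{l+j\le2H}c_lD_jz^{l+j}$. By (2.1), $\Delta\rho_k=r(1)-\sum_{l\le k}c_l$. Hence
$$D(1)\,\Delta\rho_k=\sum_{l>k,\ l+j\le2H}c_lD_j-\sum_{l\le k,\ l+j>2H}c_lD_j.$$
Every term has $l\le2H$ and $k+1\le l+j\le4H$. The claim follows. ∎

## 6 Appendix: proofs

### 6.1 A multiplication inequality

A function of independent variables $Z_1,\dots,Z_n$ has *degree at most $k$* if it is a sum of square-integrable functions of at most $k$ variables each.

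**Lemma 8.** *Let $q$ have degree at most $k$, and let $f_j(Z_j)$ be centered with $|f_j|\le c_j$. Both may be vector-valued. Then*
$$\Big\|\Big(\sum_jf_j\Big)\otimes q\Big\|\le2\sqrt{k+1}\,\Big(\sum_jc_j^2\Big)^{1/2}\|q\|.$$

*Proof.* Let $E_j$ integrate out $Z_j$, and let $\partial_j=\mathrm{Id}-E_j$. These are commuting orthogonal projections. The Hoeffding decomposition gives $\sum_j\|\partial_jq\|^2\le k\|q\|^2$. Write $|c|^2=\sum_jc_j^2$ and split $q=\partial_jq+E_jq$ in the $j$-th summand. First,
$$\Big\|\sum_jf_j\otimes\partial_jq\Big\|\le\sum_jc_j\|\partial_jq\|\le\sqrt k\,|c|\,\|q\|.$$
Next, $g_j=f_j\otimes E_jq$ satisfies $g_j=\partial_jg_j$. For $j\ne l$,
$$\langle g_j,g_l\rangle=\langle\partial_lg_j,\partial_jg_l\rangle\le c_jc_l\|\partial_lq\|\|\partial_jq\|.$$
Hence
$$\Big\|\sum_jg_j\Big\|^2\le|c|^2\|q\|^2+\Big(\sum_jc_j\|\partial_jq\|\Big)^2\le(k+1)|c|^2\|q\|^2.\qquad∎$$

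Each multiplication raises the degree by at most one, so the lemma can be iterated. For bounded $P$-centered functions $f_1,\dots,f_r$ and $q$ of degree at most $k$,
$$\big\|\,|\mu_i(f_1)|\cdots|\mu_i(f_r)|\,|q|\,\big\|\le CN_i^{-r/2}\|q\|. \tag{6.1}$$
We apply this conditionally on $X_i$ when the functions depend on the query.

We also use the Efron–Stein inequality (Boucheron, Lugosi and Massart, 2013, Theorem 3.1). If $U$ is a function of independent variables and $U^{(j)}$ results from resampling the $j$-th one, then
$$\operatorname{Var}U\le\tfrac12\sum_j\|U-U^{(j)}\|^2. \tag{6.2}$$

### 6.2 Proof of Proposition 1

**Part (a).** Take $k\ge1$ and $\|t\|\le1$. Write $u_i=\rho_0(X_i,\mu_i)$, so that $Y_i=\xi_i+\Psi_0(X_i)+u_i$. By (1.2), $|u_i|\le B\sum_h|\mu_i(\psi_h)|$. Moreover, changing one key of position $i$ changes $u_i$ by at most $C/N_i$.

Decompose $n'_kT_k(t)=U_1+U_2+U_3-U_4$, where
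$$U_1=\sum_i\xi_i\cdot(q_i-\bar q)(X_i),\qquad U_2=\sum_i\Psi_0(X_i)\cdot(q_i-\bar q)(X_i),$$
$$U_3=\sum_iu_i\cdot q_i(X_i),\qquad U_4=\sum_iu_i\cdot\bar q(X_i).$$
All sums run over $J$.

*The terms $U_1$ and $U_2$.* Given $X_K$, the functions $q_i$ are fixed and the queries $X_i$, $i\in J$, are i.i.d. For each $x$,
$$\sum_i(q_i-\bar q)(x)=0,\qquad \sum_i|(q_i-\bar q)(x)|^2\le\sum_i|q_i(x)|^2.$$
Thus $U_1$ and $U_2$ are sums of conditionally independent terms, and both sums have conditional mean zero. By (3.2), $\|U_1\|^2+\|U_2\|^2\le Cn'_k$.

*The mean of $U_3$.* Expand $u_i$ by (2.1). Given $X_i$, the variable $t(X_i;X_S)$ is orthogonal to every function that omits one of the variables in $S$. In the polynomial part of (2.1), only the term $l=k$ can therefore contribute, through the $k!$ orderings of $S$. This gives
$$\mathbb E[u_i\cdot q_i(X_i)]=N_i^{-k}\langle\Psi_k,t\rangle+\mathbb E[\rho_k(X_i,\mu_i)\cdot q_i(X_i)].$$
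By (3.3), $\mathbb EU_3=n'_k\langle\Theta_k,t\rangle$.

*The variance of $U_3$.* Resample $X_j$. If $j\in J$, its own summand changes by at most $CN_j^{-k/2}$ in $L^2$. A summand with $j\in\mathcal N_i$ changes by
$$(u_i-u_i^{(j)})\cdot q_i^{(j)}+u_i\cdot(q_i-q_i^{(j)}),$$
evaluated at the query $X_i$. The first term has norm at most $CN_i^{-1-k/2}$.

A fraction at most $k/|K_i|$ of the orthogonal summands of $q_i$ involve $X_j$. Hence $\|q_i-q_i^{(j)}\|\le CN_i^{-(k+1)/2}$. This difference has degree at most $k$ in the keys and the resampled variable. By (6.1), the second term also has norm at most $CN_i^{-1-k/2}$.

With $w_i=N_i^{-k/2}\mathbf 1\{i\in J\}$, we have shown that $\|U_3-U_3^{(j)}\|\le C(w_j+(W^\top w)_j)$. Now (6.2) gives
$$\operatorname{Var}U_3\le C\kappa^2|w|^2=C\kappa^2n'_k.$$

*The term $U_4$.* Let $\Gamma=WW^\top$, so that
$$\Gamma_{il}=\frac{|\mathcal N_i\cap\mathcal N_l|}{N_iN_l}\le(N_iN_l)^{-1/2}.$$
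Counting common subsets gives
$$\int\mathbb E[q_i(x)\cdot q_l(x)]\,P(dx)\le\frac{\binom{|K_i\cap K_l|}k}{\binom{|K_i|}k\binom{|K_l|}k}\le C\Gamma_{il}^k\le C\Gamma_{il}(N_iN_l)^{-(k-1)/2}.$$
Summing over $i,l\in J$ yields $\|\bar q(X_i)\|^2\le C\kappa^2n'_{k-1}/|J|^2$. By (6.1) and Cauchy–Schwarz,
$$\|U_4\|\le C\kappa\frac{\sqrt{n'_{k-1}}}{|J|}\sum_{i\in J}N_i^{-1/2}\le C\kappa\sqrt{\frac{n'_1n'_{k-1}}{|J|}}\le C\kappa\sqrt{n'_k}.$$
The last step is Chebyshev's sum inequality.

Combining the four terms and using $n'_k\ge n_k/4$ proves (a) for $k\ge1$. For $k=0$, the term $U_2$ is an i.i.d. sum with mean $n_0\langle\Psi_0,t\rangle$, while $\mathbb EU_3=n_0\langle R_0,t\rangle$ and $U_4=0$. The variance bounds are unchanged.

**Part (b).** Apply Cauchy–Schwarz to (3.3) and use (3.2).

**Part (c).** By (6.1), $\|\rho_k(X_i,\mu_i)\|\le CN_i^{-(k+1)/2}$. As in (b), this gives the bound on $\|R_k\|$.

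The functions $m_h,\psi_h,b_h$ are bounded and Lipschitz in $\theta$ for the $L^2$ norm. The same is therefore true of $\Psi_k$.

Finally, apply the mean value theorem to $(\alpha,\beta)\mapsto\alpha(-\beta)^k/(1+\beta)$. With $\alpha_h=\mu_i(\psi_h)$ and $\beta_h=\mu_i(b_h)$, it gives
$$|\Delta\rho_k|\le C\sum_h\big(|\alpha_h|+|\alpha'_h|+|\beta_h|+|\beta'_h|\big)^k\big(|\Delta\alpha_h|+|\Delta\beta_h|\big).$$
Given $X_i$, the differences $\Delta\alpha_h$ and $\Delta\beta_h$ have degree one. Their norms are $N_i^{-1/2}\|\Delta\psi_h\|$ and $N_i^{-1/2}\|\Delta b_h\|$. By (6.1), the hypothesis of (b) holds with $\Lambda=C\|\theta-\theta'\|$. ∎

### 6.3 Proofs of the lower bounds

The Kullback–Leibler divergence between the data laws of two layers is
$$\mathrm{KL}=\tfrac12\sum_{i\in I}\|\Delta F(X_i,\mu_i)\|^2.$$
We use two standard reductions (Tsybakov, 2009, Chapter 2).

- **Two points.** If two targets at distance $\delta$ have $\mathrm{KL}\le1/2$, the squared minimax risk is at least $c\delta^2$.
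- **Assouad's lemma.** Suppose the class contains $f_0+\sum_l\omega_l\varphi_l$ for all binary vectors $\omega$, with orthogonal $\varphi_l$. If changing any one coordinate of $\omega$ costs $\mathrm{KL}\le1/2$, the squared $L^2$ risk is at least $c\sum_l\|\varphi_l\|^2$.

*Proof of the lower bounds in Theorem 4.* We use one output coordinate. Choose a two-valued function $f$ on $\mathcal X$ with $P(f)=0$ and $\max|f|=1$. Consider the heads
$$a_h(x,y)=1+c_hf(y),\qquad v_h(y)=\frac{\gamma_hf(y)}{1+c_hf(y)}.$$
With $z=\mu(f)$, the layer is
$$F=\sum_h\frac{\gamma_hz}{1+c_hz}.$$
Its coefficient of $z^k$ is $(-1)^{k-1}\sum_h\gamma_hc_h^{k-1}$ for $k\ge1$. Fix $\gamma_h=1/2$ and distinct $c_h\in(0,1/4)$. All nearby parameters satisfy (1.2).

The moment map
$$(\gamma,c)\mapsto\Big(\sum_h\gamma_hc_h^j\Big)_{j=0}^{2H-1}$$
has Jacobian determinant $\pm\prod_h\gamma_h\prod_{h<l}(c_h-c_l)^4\ne0$, by the confluent Vandermonde formula. So for every small $\delta>0$ there is a nearby $(\gamma',c')$ that changes the last moment by $\delta$ and preserves the others.

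Let $D(z)=\prod_h(1+c_hz)(1+c'_hz)$. Then $D\,\Delta F$ is a polynomial of degree at most $2H$ that vanishes to order $2H$ at zero. Hence
$$\Delta F=\pm\,\delta z^{2H}/D(z).$$
On $[-1,1]$, $D$ is bounded above and below by positive constants. A one-token context with $|z|=1$ separates the two layers by $c\delta$. On the other hand, (6.1) gives
$$\mathrm{KL}\le C\delta^2\sum_i\mathbb E\,\mu_i(f)^{4H}\le C\delta^2n_{2H}.$$
Take $\delta=c\min(1,n_{2H}^{-1/2})$ and apply the two-point bound.

Now suppose that all $N_i$ equal $N<2H$. Add a small constant $m$ to $v_1$. Near the base point, distinct triples $(m,\gamma,c)\in\mathbb R^{2H+1}$ give distinct layers, because the moment map is locally injective. The data law depends only on the values of $F$ at the $N+1\le2H$ possible values of $\mu_i(f)$. By the Borsuk–Ulam theorem, a continuous map from a ball in $\mathbb R^{2H+1}$ to $\mathbb R^{N+1}$ is not injective. Two distinct layers therefore have the same data law, whatever the sample size. ∎

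*Proof of the lower bound in Theorem 5.* For two single heads with the same $m$,
$$|\Delta F|\le C\big(|\mu(\Delta\psi)|+|\mu(\psi')|\,|\mu(\Delta a)|\big).$$
By (6.1),
$$\mathrm{KL}\le C\big(n_1\|\Delta\psi\|^2+n_2\|\Delta a\|^2\big). \tag{6.3}$$

Let $v_0(y)=(\cos2\pi y_1,\sin2\pi y_1,0,\dots,0)$. Let $h$ be the reciprocal of an even integer, and tile $[0,\frac12]\times[0,1]^{d-1}$ by cubes of side $h$. Fix a nonzero smooth bump of integral zero supported inside the unit cube. Let $\zeta_l$ be its rescaled copy on the $l$-th cube, plus the translate of that copy by $e_1/2$.

The $\zeta_l$ have disjoint supports and $\|\zeta_l\|^2\asymp h^d$. Since $v_0(y+e_1/2)=-v_0(y)$, we have $\int\zeta_l=0$ and $\int\zeta_lv_0=0$. Put $\delta=c_0h^s$. For small $c_0$ and large $B_0$, both families below lie in $\mathcal H^s$.

First take
$$a_\omega(x,y)=1+\delta\sum_{l,l'}\omega_{ll'}\zeta_l(x)\zeta_{l'}(y),\qquad v=v_0.$$
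Here $m=0$ and $\Delta\psi=v_0\Delta a$. Since $n_2\le n_1$, changing one coordinate costs $\mathrm{KL}\le Cc_0^2n_1h^{2s+2d}$. Choose $h\asymp\min(1,n_1^{-1/(2s+2d)})$. Assouad's lemma gives risk at least $c\delta^2\asymp\min(1,n_1^{-s/(s+d)})$, even when $v$ is known.

Next take
$$a_\omega(x,y)=1+\delta\sum_l\omega_l\zeta_l(y),\qquad v_\omega=v_0/a_\omega.$$
Now $m=0$ and $\psi=v_0$ for every $\omega$, so the first term of (6.3) vanishes. Changing one coordinate costs $\mathrm{KL}\le Cc_0^2n_2h^{2s+d}$. With $h\asymp\min(1,n_2^{-1/(2s+d)})$, the risk for $a$ is at least $c\min(1,n_2^{-2s/(2s+d)})$. The two bounds together prove the claim. ∎

*Proof of the lower bound in Corollary 7.* Fix the admissible matrix defined by
$$x^\top Ay=\big(x_1(y_1-y_2)+x_2(y_3-y_4)\big)/\sqrt2.$$
For every $x$, the variable $x^\top AX_2$ is symmetric. Thus $m=0$ whenever $\phi$ is odd. For two odd functions,
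$$\mathrm{KL}=\tfrac12n_1\|\Delta v\|^2\le M\|\Delta v\|^2.$$

The density of $X_1^\top AX_2$ is the convolution of a symmetric $L^2$ density with itself. It is therefore continuous and positive near zero. In a fixed interval $(0,u_0)$ where it is bounded above and below, place $\asymp1/h$ disjoint smooth bumps of width $h$ and height $c_0h^\beta$, and extend each to an odd function.

Changing one bump costs $\mathrm{KL}\le Cc_0^2Mh^{2\beta+1}$. With $h\asymp M^{-1/(2\beta+1)}$, Assouad's lemma gives risk at least $cM^{-2\beta/(2\beta+1)}$, with $c$ independent of $N$. ∎
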